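# Sharp learning rates of regularized spectral clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regularized spectral clustering partitions the whole data space by means of a function in a reproducing kernel Hilbert space. Cao and Chen bounded its squared $\mathcal L^2$ error by $O(n^{-\alpha/(2(1+s)(1+\alpha))})$, where $\alpha\in(0,1]$ is an approximation exponent and $s$ a capacity exponent. We prove the bound $O((\log(2/\delta)/n)^{\alpha})$ with confidence $1-\delta$, for any number of clusters and with no capacity assumption. Its order in both $n$ and $\delta$ is optimal among estimators spanned by the kernel sections at the sample points, however small $s$ is. Capacity does affect the truncated error, which controls the misclustering probability. For $s<2$ we show that the sharp rate of this error is $n^{-2\alpha/(2\alpha+s(1-\alpha))}$.

*Keywords:* Regularized spectral clustering; Graph Laplacian; Learning rate; Lower bound

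## 1. Introduction

A clustering algorithm sees a finite sample, but the groups it finds are meant to describe the distribution behind that sample. It is therefore natural to ask whether its output approaches a limit as the sample size $n$ grows, and how fast.

For spectral clustering with a fixed similarity function, von Luxburg et al. [11] proved that the eigenvectors of the normalized graph Laplacian converge to eigenfunctions of an integral operator. For the Gaussian kernel their squared error is of order $1/n$. Rosasco et al. [8] and Zhao et al. [14] obtained bounds of that order for spectral projections and spectral embeddings, assuming a smooth kernel. In these works the eigenvectors are extended beyond the sample by the Nyström formula.

The regularized algorithm, which originates in Belkin et al. [1], optimizes directly over a reproducing kernel Hilbert space (RKHS). Cao and Chen [2] proved that its output $f_{\mathbf x,\gamma}$ converges, up to sign, to the limit function $f^*$. With high confidence, their squared $\mathcal L^2$ error is of order
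$$n^{-\frac{\alpha}{2(1+s)(1+\alpha)}}. \tag{1.1}$$
The exponent is always below $1/4$, and they observed that it falls short of the rate in [11]. Related consistency results concern regularized Laplacian eigenmaps [3] and a variant with an $\ell^1$ penalty [5]. We know of no matching upper and lower bounds for the algorithm.

In this paper we determine its worst-case rate. We replace (1.1) by $n^{-\alpha}$, with no factor $\log n$ and with optimal dependence on the confidence level. The capacity assumption is dropped, the spectral assumptions are reduced to a single gap, and any number of clusters is allowed. For $\alpha=1$ the rate is that of unregularized spectral clustering. For $\alpha<1$ a lower bound shows that no choice of the regularization parameter can close the remaining gap. We also find the sharp, faster rate for a truncated error, and a necessary and sufficient condition for consistency.

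The proof in [2] bounds the clustering objective uniformly over a large ball of the RKHS. We argue differently. A deterministic perturbation argument first controls the error at the sample points. The Lagrange equations then show that $f_{\mathbf x,\gamma}$ is exactly a weighted ridge estimator, fitted to a data-dependent perturbation of $f^*$. Apart from a second-order term, this perturbation lies in a small ball of a fixed Hilbert space, so it can be handled by ridge regression with vector-valued labels.

Several ingredients come from regression theory. Leave-one-out arguments give capacity-independent bounds for ridge regression in expectation; see Zhang [13] and Mourtada and Rosasco [6]. Operator concentration, as in Rudi et al. [9], gives exponential confidence at the cost of a factor $\log n$. To avoid that factor we extend the leave-one-out argument to all moments, leaving out several points and expanding the product of their errors over rooted forests. For the truncated error we sum one-sided estimates over level sets, an idea found in Vapnik [10].

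Section 2 describes the algorithm, and Section 3 states the results. Section 4 proves a general error bound. The learning rates are derived in Section 5 and the lower bounds in Section 6.

## 2. Regularized spectral clustering

Let $X$ be a compact metric space with a Borel probability measure $\rho$. The similarity $K:X\times X\to[0,\infty)$ is a Mercer kernel, that is, continuous, symmetric and positive semi-definite. We fix $\kappa$ with $K(x,x)\le\kappa^2$ and write $K_x=K(x,\cdot)$. The points of $\mathbf x=\{x_i\}_{i=1}^n$ are independent with law $\rho$, and $k\ge2$ is the number of clusters.

### 2.1. Spectral clustering

Let $\mathbf K=(K(x_i,x_j))_{i,j}$, let $D$ be the diagonal matrix of its row sums, and let $L_n=D-\mathbf K$. For functions $u,v$ on $X$ put $\hat u=(u(x_1),\dots,u(x_n))^T$ and
$$\langle u,v\rangle_{\mathbf x}=\frac1n\sum_{i=1}^nu(x_i)v(x_i),\qquad S_{\mathbf x}u=\frac1n\sum_{i=1}^nu(x_i)K_{x_i},\qquad p_{\mathbf x}=S_{\mathbf x}1.$$
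We use the two symmetric forms
$$a(u,v)=\langle S_{\mathbf x}u,v\rangle_{\mathbf x},\qquad b(u,v)=\langle p_{\mathbf x}u,v\rangle_{\mathbf x}.$$
They satisfy $0\le a(u,u)\le b(u,u)$, because
$$b(u,u)-a(u,u)=\frac1{n^2}\hat u^TL_n\hat u=\frac1{2n^2}\sum_{i,j}K(x_i,x_j)\big(u(x_i)-u(x_j)\big)^2.$$
Normalized spectral clustering minimizes the sum of this quantity over $k-1$ vectors that are $b$-orthonormal and $b$-orthogonal to the constants.

### 2.2. Regularized spectral clustering algorithm

Let $(\mathcal H_K,\|\cdot\|_K)$ be the RKHS of $K$. The reproducing property gives
$$\|h\|_\infty\le\kappa\|h\|_K,\qquad \|S_{\mathbf x}u\|_K\le\kappa\|u\|_{\mathbf x}. \tag{2.1}$$
For a vector of functions $f=(f_2,\dots,f_k)^T$, a squared Hilbert norm means the sum of the squared norms of the components. Call $f\in\mathcal H_K^{k-1}$ *feasible* if
$$b(f_j,1)=0,\qquad b(f_i,f_j)=\delta_{ij},\qquad 2\le i,j\le k.$$
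For $\gamma>0$ the target function is
$$f_{\mathbf x,\gamma}\in\mathop{\arg\min}_{f\text{ feasible}}\ \frac1{n^2}\sum_{j=2}^k\hat f_j^TL_n\hat f_j+\gamma\|f\|_K^2. \tag{2.2}$$
For $k=2$ this is the algorithm (2.5)–(2.6) of [2].

Orthogonal projection onto
$$\mathcal H_{K,\mathbf x}=\operatorname{span}\{K_{x_1},\dots,K_{x_n}\}$$
preserves the values at the sample points and decreases the norm. Hence a minimizer exists whenever a feasible $f$ does, and its components lie in $\mathcal H_{K,\mathbf x}$. If nothing is feasible, we set $f_{\mathbf x,\gamma}=0$. Our results hold for every measurable choice of minimizer.

Problem (2.2) is invariant under $f\mapsto\beta f$, where $\beta$ belongs to the group $\mathcal O$ of orthogonal matrices of order $k-1$. For $k=2$, $\beta$ is a sign.

## 3. The limit version of spectral clustering and main results

Write $\|\cdot\|_2$ for the norm of $\mathcal L^2_\rho$, and set
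$$S_Ku=\int u(x)K_x\,d\rho(x),\qquad p=S_K1,\qquad T_Ku=p^{-1/2}S_K(p^{-1/2}u).$$
When $p$ is bounded below, $T_K$ is a compact operator on $\mathcal L^2_\rho$ with $0\preceq T_K\preceq I$ and $T_K\sqrt p=\sqrt p$. Let $1=\mu_1\ge\mu_2\ge\cdots$ be its eigenvalues, with orthonormal eigenfunctions $\phi_j$ and $\phi_1=\sqrt p/\|\sqrt p\|_2$. Finite lists of eigenvalues are always padded with zeros.

**General assumption.** There are $l,\Delta>0$ such that $p\ge l$ on $X$ and $\mu_k-\mu_{k+1}\ge\Delta$.

The first $k$ eigenvalues may coincide. Put $f_j^*=\phi_j/\sqrt p$, so that $f_1^*$ is constant. The limit function is $f^*=(f_2^*,\dots,f_k^*)^T$, and its regularization error is
$$\mathcal D(\gamma)=\min_{F\in\mathcal H_K^{k-1}}\ \|F-f^*\|_2^2+\gamma\|F\|_K^2.$$
Unless stated otherwise, the positive constants $C,c$ and those implied by $O(\cdot)$ depend only on $\kappa,l,\Delta,k$. They may change from line to line.

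**Proposition 3.1.** *For $j\le k$, the function $f_j^*$ has a continuous version such that*
$$S_Kf_j^*=\mu_jpf_j^*\ \text{ on }X,\qquad\|f_j^*\|_\infty\le C. \tag{3.1}$$
*The nonzero eigenvalues of $T_K$ are those of $\Sigma=\int p(x)^{-1}K_x\otimes K_x\,d\rho(x)$ on $\mathcal H_K$. Moreover,*
$$\mathcal D(\gamma)\ge c\min\{1,\gamma\}. \tag{3.2}$$

**Proof.** Take the version $S_K(\phi_j/\sqrt p)/(\mu_jp)$. It is bounded by $\kappa^2l^{-3/2}\Delta^{-1}$, since $\mu_j\ge\Delta$. The map $U:\mathcal H_K\to\mathcal L^2_\rho$, $Uh=h/\sqrt p$, satisfies $UU^*=T_K$ and $U^*U=\Sigma$. Finally, if $F$ attains $\mathcal D(\gamma)$, then
$$\kappa^{-1}\le\|f^*\|_2\le\|F-f^*\|_2+\kappa\|F\|_K\le(1+\kappa\gamma^{-1/2})\mathcal D(\gamma)^{1/2}.\qquad\square$$

**Definition 3.2.** For $\mathcal S\subset C(X)$, let $\mathcal N(\mathcal S,\epsilon)$ be the least number of closed balls of radius $\epsilon$ in $C(X)$ that cover $\mathcal S$. Let $B_R=\{h\in\mathcal H_K:\|h\|_K\le R\}$.

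The rate (1.1) is proved in [2, Theorem 3.3] for $k=2$, under $p\ge l$ and four further conditions:

- (i) $\log\mathcal N(B_1,\epsilon)\le C_0\epsilon^{-s}$ for all $\epsilon>0$;
- (ii) $S_K^{-\alpha/2}f^*\in\mathcal L^2_\rho$, where $0<\alpha\le1$;
- (iii) $\mu_1>\mu_2>\mu_3$;
- (iv) the second eigenvalue $\lambda_2$ of $S_K$ is positive.

By [4, Proposition 8.5], condition (ii) implies, with $A=\|S_K^{-\alpha/2}f^*\|_2^2$, that
$$\mathcal D(\gamma)\le A\gamma^\alpha\qquad\text{for all }\gamma>0. \tag{3.3}$$
Besides the General assumption, our main theorem uses only this consequence.

**Theorem 3.3.** *Suppose that the General assumption and (3.3) hold, with $0<\alpha\le1$. There are $C,c>0$, depending only on $\kappa,l,\Delta,k,A,\alpha$, with the following property. Let $0<\delta<1$, $t=\log(2/\delta)$ and $\gamma>0$, with $\gamma+t/n\le c$. Then with confidence at least $1-\delta$,*
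$$\min_{\beta\in\mathcal O}\|\beta f_{\mathbf x,\gamma}-f^*\|_2^2\le C\Big(1+\frac t{n\gamma}\Big)^4\Big(\gamma+\frac tn\Big)^\alpha.$$
*In particular, for $n\ge2t/c$ the choice $\gamma=t/n$ gives*
$$\min_{\beta\in\mathcal O}\|\beta f_{\mathbf x,\gamma}-f^*\|_2^2\le32\,C\Big(\frac{\log(2/\delta)}n\Big)^{\alpha}. \tag{3.4}$$

This choice of $\gamma$ requires no knowledge of $\alpha$. The choice $\gamma=1/n$ is independent of $\delta$ as well, and gives the order $t^{4+\alpha}n^{-\alpha}$.

Suppose, for example, that $\mathcal H_K$ is a Sobolev space of order greater than $d/2$ on a cube of $\mathbb R^d$, as it is for $K(x,y)=e^{-|x-y|}$. This space is an algebra containing $1/p$, so (3.1) gives $f_j^*\in\mathcal H_K$. Then (3.4) holds with $\alpha=1$.

Without (3.3) we have the following bound.

**Theorem 3.4.** *Under the General assumption, let $0<\delta<1$, $t=\log(2/\delta)$ and $\gamma>0$, with $\mathcal D(\gamma+t/n)\le c$. Then with confidence at least $1-\delta$,*
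$$\min_{\beta\in\mathcal O}\|\beta f_{\mathbf x,\gamma}-f^*\|_2^2\le C\Big(1+\frac{t+\log n}{n\gamma}\Big)\mathcal D\Big(\gamma+\frac tn\Big).$$
*For $\gamma=(\log n)/n$, the left side tends to zero in probability if and only if $f_2^*,\dots,f_k^*$ lie in the closure of $\mathcal H_K$ in $\mathcal L^2_\rho$.*

The closure condition always holds for the Gaussian kernel.

Large errors on a small set have little effect on a partition. We therefore also consider the truncated error
$$\mathcal R(f)=\min_{\beta\in\mathcal O}\int\min\{1,|\beta f-f^*|^2\}\,d\rho.$$
For $k=2$ it controls the misclustering probability $\mathcal M(f)=\min_{\beta=\pm1}\rho\{\operatorname{sgn}(\beta f)\ne\operatorname{sgn}f^*\}$. Indeed, Markov's inequality gives
$$\mathcal M(f)\le\rho\{|f^*|<u\}+u^{-2}\mathcal R(f),\qquad0<u\le1. \tag{3.5}$$
For $0<s<2$ define
$$\alpha_s=\frac{2\alpha}{2\alpha+s(1-\alpha)}.$$
This exponent exceeds $\alpha$ when $\alpha<1$, and tends to $1$ as $s\to0$.

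**Theorem 3.5.** *Suppose that the General assumption, (3.3) and (i) hold, with $0<\alpha\le1$ and $0<s<2$. Take $\gamma=n^{-\alpha_s/\alpha}$. Then for every $n$,*
$$\mathbf E\,\mathcal R(f_{\mathbf x,\gamma})\le Cn^{-\alpha_s},$$
*where $C$ depends also on $A,s,C_0$.*

By (3.5), the same rate holds for $\mathbf E\,\mathcal M(f_{\mathbf x,\gamma})$ if $k=2$ and $|f^*|$ is bounded away from zero.

Both rates are sharp, even when all the assumptions of [2] are imposed with fixed constants. Let $k=2$. Denote by $\mathcal P(\alpha,s)$ the class of triples $(X,K,\rho)$, with $X\subset\mathbb R$ finite, that satisfy (i)–(iv) together with
$$1\le K\le40^2,\quad\|S_K^{-\alpha/2}f^*\|_2\le3,\quad\mu_2\le\tfrac1{16},\quad\mu_2-\mu_3\ge\tfrac1{3136},\quad\lambda_2\ge\tfrac12,\quad|f^*|\ge\tfrac1{40}.$$
Here $C_0$ is a sufficiently large number depending only on $s$.

**Theorem 3.6.** *There is an absolute constant $c>0$ such that the following holds for all $0<\alpha\le1$ and $s>0$.*

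*(a) Let $0<\delta\le1/2$ and $n\ge\log(2/\delta)$. For some member of $\mathcal P(\alpha,s)$ with a kernel of rank at most five, with probability greater than $\delta$,*
$$\inf_{f\in\mathcal H_{K,\mathbf x}}\|f-f^*\|_2^2\ge c\Big(\frac{\log(2/\delta)}n\Big)^\alpha.$$

*(b) Let $s<2$ and $n\ge1$. For some member of $\mathcal P(\alpha,s)$, with probability at least $1/2$, every $f\in\mathcal H_{K,\mathbf x}$ satisfies $\mathcal R(f)\ge cn^{-\alpha_s}$. On the same event, every $f\in\mathcal H_{K,\mathbf x}$ with $\mathcal R(f)<c$ satisfies $\mathcal M(f)\ge cn^{-\alpha_s}$.*

These bounds apply to (2.2) with any data-dependent $\gamma$, and to any other penalty on the coefficients of a kernel expansion. They do not apply to the Nyström extension, which divides by $p_{\mathbf x}$ and so leaves $\mathcal H_{K,\mathbf x}$. As usual for worst-case bounds, the examples depend on $n$.

## 4. An upper bound of $\|\beta f_{\mathbf x,\gamma}-f^*\|_2$

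Theorems 3.3 and 3.4 both follow from the next estimate, which is proved in Section 4.4.

**Theorem 4.1.** *Under the General assumption, let $0<\delta<1$, $t=\log(2/\delta)$ and $\gamma>0$. Put*
$$\bar\gamma=\gamma+\frac tn,\qquad\bar{\mathcal D}=\mathcal D(\bar\gamma),\qquad\Theta=1+\frac t{n\gamma},\qquad\Lambda=1+\frac{t+\log n}{n\gamma}.$$
*If $\bar{\mathcal D}\le c$, then with confidence at least $1-\delta$,*
$$\min_{\beta\in\mathcal O}\|\beta f_{\mathbf x,\gamma}-f^*\|_2^2\le C\bar{\mathcal D}\min\{\Lambda,\ \Theta^4+\Lambda\bar{\mathcal D}\}.$$

### 4.1. The error on the sample

Consider the random variable
$$\xi(x)=\Big(K_x,\ \big(f_j^*(x)K_x\big)_{j=2}^k,\ \frac{K_x\otimes K_x}{p(x)},\ \big(p(x)f_i^*(x)f_j^*(x)\big)_{i,j=1}^k\Big).$$
It takes values in a direct sum of Hilbert spaces, with the Hilbert–Schmidt norm on the last two summands. We have $\|\xi\|\le C$ and $\mathbf E\xi=(p,(S_Kf_j^*)_j,\Sigma,I)$. Define
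$$d_{\mathbf x}=\Big\|\frac1n\sum_{i=1}^n\xi(x_i)-\mathbf E\xi\Big\|,\qquad\mathcal D_{\mathbf x}(\gamma)=\min_{F\in\mathcal H_K^{k-1}}\|F-f^*\|_{\mathbf x}^2+\gamma\|F\|_K^2,$$
and
$$\eta=\big(\mathcal D_{\mathbf x}(\gamma)+d_{\mathbf x}^2\big)^{1/2}. \tag{4.1}$$
The results of this subsection and the next are deterministic.

**Proposition 4.2.** *There is $c_1>0$, depending only on $\kappa,l,\Delta,k$, such that the following holds when $\gamma\le1$ and $\eta\le c_1$. Problem (2.2) is feasible, and for each minimizer there is $\beta\in\mathcal O$ such that $f=\beta f_{\mathbf x,\gamma}$ satisfies*
$$\|f-f^*\|_{\mathbf x}^2+\gamma\|f\|_K^2\le C\eta^2. \tag{4.2}$$

**Proof.** We take $c_1$ small enough for each of the steps below.

*Step 1: the empirical eigenvectors.* Since $\|p_{\mathbf x}-p\|_\infty\le\kappa\eta$, we have $l/2\le p_{\mathbf x}\le\kappa^2$. Identify functions with their values on the sample. Then $b$ is an inner product on $\mathbb R^n$, and its norm $\|\cdot\|_b$ is equivalent to $\|\cdot\|_{\mathbf x}$.

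The operator $T_{\mathbf x}u=S_{\mathbf x}u/p_{\mathbf x}$ satisfies $b(T_{\mathbf x}u,v)=a(u,v)$ and $T_{\mathbf x}1=1$. It has a $b$-orthonormal eigenbasis $v_1,\dots,v_n$, with $v_1$ constant, and eigenvalues $1=\hat\mu_1\ge\hat\mu_2\ge\dots\ge0$. As in Proposition 3.1, its nonzero eigenvalues are those of $\frac1n\sum_iK_{x_i}\otimes K_{x_i}/p_{\mathbf x}(x_i)$. This operator is within $O(\eta)$ of $\Sigma$. Weyl's inequality gives $\hat\mu_j=\mu_j+O(\eta)$. Hence $n\ge k$ and
$$\hat\mu_k-\hat\mu_{k+1}\ge\Delta/2,\qquad\mu_k-\hat\mu_{k+1}\ge\Delta/2. \tag{4.3}$$

By (3.1),
$$p_{\mathbf x}(T_{\mathbf x}f_j^*-\mu_jf_j^*)=S_{\mathbf x}f_j^*-S_Kf_j^*-\mu_j(p_{\mathbf x}-p)f_j^*.$$
Together with the definition of $d_{\mathbf x}$, this gives
$$\|T_{\mathbf x}f_j^*-\mu_jf_j^*\|_b=O(\eta),\qquad b(f_i^*,f_j^*)=\delta_{ij}+O(\eta),\qquad1\le i,j\le k. \tag{4.4}$$
Let $\Pi$ be the $b$-orthogonal projection onto $\operatorname{span}\{v_2,\dots,v_k\}$, and let $\Pi^\perp=I-\Pi$. Take $2\le j\le k$. By (4.3) and the first part of (4.4), the component of $f_j^*$ in $\operatorname{span}\{v_i:i>k\}$ is $O(\eta)$. By the second part with $i=1$, so is its component along $v_1$. Thus
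$$\|\Pi^\perp f^*\|_b=O(\eta). \tag{4.5}$$

*Step 2: curvature of the objective.* This step is familiar from principal subspace estimation; see [12]. For feasible $f$ put $\omega_i=\sum_jb(f_j,v_i)^2$. Then $0\le\omega_i\le1$, $\omega_1=0$ and $\sum_i\omega_i=k-1$, so
$$\|\Pi^\perp f\|_b^2=\sum_{i>k}\omega_i=\sum_{i=2}^k(1-\omega_i).$$
Up to a term independent of $f$, the objective in (2.2) equals $\Gamma(f)+\gamma\|f\|_K^2$, where
$$\Gamma(f)=\sum_{i=2}^k\hat\mu_i-\sum_{j=2}^ka(f_j,f_j)=\sum_{i=2}^k\hat\mu_i(1-\omega_i)-\sum_{i>k}\hat\mu_i\omega_i.$$
By (4.3),
$$\tfrac\Delta2\|\Pi^\perp f\|_b^2\le\Gamma(f)\le\|\Pi^\perp f\|_b^2. \tag{4.6}$$

*Step 3: a feasible competitor.* We use a version of the projection and normalization device of [2]. Let $F$ attain $\mathcal D_{\mathbf x}(\gamma)$, and set
$$G_j=F_j-\frac{b(F_j,1)}{b(p,1)}\,p.$$
Here $b(F_j,1)=O(\eta)$ by (4.4), while $b(p,1)\ge l^2/2$ and $\|p\|_K\le\kappa$. Since $\gamma\le1$, both $\|G-f^*\|_b$ and $\sqrt\gamma\|G\|_K$ are $O(\eta)$. The matrix $B=(b(G_i,G_j))$ is $I+O(\eta)$, and $\tilde G=B^{-1/2}G$ is feasible. By (4.5),
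$$\|\Pi^\perp\tilde G\|_b^2+\gamma\|\tilde G\|_K^2=O(\eta^2).$$
Comparing a minimizer with $\tilde G$ and using (4.6), we get
$$\|\Pi^\perp f_{\mathbf x,\gamma}\|_b^2+\gamma\|f_{\mathbf x,\gamma}\|_K^2=O(\eta^2). \tag{4.7}$$

*Step 4: alignment.* With $v=(v_2,\dots,v_k)^T$, write $\Pi f_{\mathbf x,\gamma}=U_1v$ and $\Pi f^*=U_2v$ for square matrices $U_1,U_2$. Feasibility, (4.4), (4.5) and (4.7) give $U_iU_i^T=I+O(\eta)$. By polar decomposition, $U_i$ is within $O(\eta)$ of some $\beta_i\in\mathcal O$. Then $\beta=\beta_2\beta_1^T$ satisfies (4.2). $\square$

### 4.2. The target function as a ridge estimator

For $2\le j\le k$ let $w_j=\mu_jp$, so that $\Delta l\le w_j\le\kappa^2$. For a function $y$ on $X$ define
$$Q_jy=\mathop{\arg\min}_{h\in\mathcal H_K}\ \|\sqrt{w_j}\,(h-y)\|_{\mathbf x}^2+\gamma\|h\|_K^2.$$
The map $Q_j$ is linear, and comparison with $h=0$ shows that
$$\|Q_jy\|_{\mathbf x}^2+\gamma\|Q_jy\|_K^2\le C\|y\|_{\mathbf x}^2. \tag{4.8}$$

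**Proposition 4.3.** *Let $f$ be as in Proposition 4.2. There are $g_j,h_{ji}\in\mathcal H_K$, each of $\mathcal H_K$-norm $O(\eta)$, such that*
$$f_j=Q_j\Big(f_j^*+\frac{g_j}{w_j}+\sum_{i=2}^k\frac{h_{ji}f_i}{w_j}\Big),\qquad2\le j\le k. \tag{4.9}$$

**Proof.** The vector $f$ is itself a minimizer of (2.2). The derivative of the constraints at $f$ is surjective. Indeed, a variation $Mf$ with $M$ symmetric changes the Gram matrix by $2M$ and leaves each $b(f_j,1)$ fixed, while adding multiples of $p$ changes the numbers $b(f_j,1)$ arbitrarily. Hence there are Lagrange multipliers $M_{ji}=M_{ij}$ and $q_j$ with
$$\gamma\langle f_j,h\rangle_K-a(f_j,h)+\sum_iM_{ji}b(f_i,h)-q_jb(1,h)=0,\qquad h\in\mathcal H_K. \tag{4.10}$$
Taking $h=f_i$ and using (4.2) and (4.4), we find
$$M_{ji}=a(f_j,f_i)-\gamma\langle f_j,f_i\rangle_K=\mu_j\delta_{ij}+O(\eta).$$
Taking $h=p$ then gives
$$q_jb(1,p)=\gamma\langle f_j,p\rangle_K-b\Big(T_{\mathbf x}f_j-\sum_iM_{ji}f_i,\ p\Big)=O(\eta),$$
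so $q_j=O(\eta)$. Now set
$$g_j=S_{\mathbf x}(f_j-f_j^*)+(S_{\mathbf x}-S_K)f_j^*+q_jp_{\mathbf x},\qquad h_{ji}=\mu_j\delta_{ij}p-M_{ji}p_{\mathbf x}.$$
Their norms are $O(\eta)$ by (2.1), (4.2) and $d_{\mathbf x}\le\eta$. Since $S_Kf_j^*=w_jf_j^*$, equation (4.10) becomes
$$\gamma\langle f_j,h\rangle_K+\Big\langle w_j(f_j-f_j^*)-g_j-\sum_ih_{ji}f_i,\ h\Big\rangle_{\mathbf x}=0,\qquad h\in\mathcal H_K.$$
This is the normal equation for (4.9). $\square$

### 4.3. The out-of-sample error

Fix $j$, and put $\lambda=n\gamma$ and $G(x,x')=\sqrt{w_j(x)w_j(x')}\,K(x,x')$. Then $G(x,x)\le\kappa^4$.

Let $y$ be a continuous function from $X$ to a Hilbert space $\mathcal Y$, whose norm we denote by $|\cdot|$. For a finite sequence $\mathbf z=(z_i)$ in $X$, let $\mathbf G=(G(z_i,z_{i'}))$ and $P=\lambda(\mathbf G+\lambda I)^{-1}$. Define
$$V_{\mathbf z}y=\frac1\lambda\sum_{i,i'}G(\cdot,z_i)P_{ii'}\,y(z_{i'}),\qquad J_{\mathbf z}(y)=\sum_{i,i'}P_{ii'}\langle y(z_i),y(z_{i'})\rangle.$$
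These are the usual formulas for the ridge estimator and for the minimum of its objective. In particular, for real-valued $u$,
$$V_{\mathbf x}(\sqrt{w_j}\,u)=\sqrt{w_j}\,Q_ju,\qquad J_{\mathbf z}(\sqrt{w_j}\,u)=\min_{h\in\mathcal H_K}\sum_iw_j(z_i)\big(h(z_i)-u(z_i)\big)^2+\lambda\|h\|_K^2. \tag{4.11}$$

For $m=1$ the next lemma is a leave-one-out bound of the kind found in [13,6]. We need it for all $m$, with a factor $\theta$ that stays bounded when $m=O(n\gamma)$.

**Lemma 4.4.** *Let $m\ge1$ be an integer and $\theta=1+m\kappa^4/\lambda$. Let $\mathbf z$ consist of $N=n+m$ independent points with law $\rho$. Then*
$$\big(\mathbf E\|V_{\mathbf x}y-y\|_2^{2m}\big)^{1/m}\le\frac{2\theta^4}n\big(\mathbf EJ_{\mathbf z}(y)^m\big)^{1/m}.$$

**Proof.** Fix $\mathbf z$ for the moment. Write $Y=(y(z_i))_{i\le N}$, $r=PY$ and $J=J_{\mathbf z}(y)=\langle Y,PY\rangle$, where matrices act on $\mathcal Y^N$ in the natural way. Let $H=I-P$. Since $0\preceq P\preceq I$ and $H^2\preceq H\preceq\mathbf G/\lambda$,
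$$\sum_i|r_i|^2\le J,\qquad\sum_iH_{ii'}^2\le\frac{\kappa^4}\lambda\quad\text{for each }i'. \tag{4.12}$$

*Leaving out $m$ points.* Take $\mathcal I\subset\{1,\dots,N\}$ of size $m$, with complement $\mathcal I'$. For $i\in\mathcal I$ let
$$e_i=e_i^{\mathcal I}=y(z_i)-(V_{\mathbf z_{\mathcal I'}}y)(z_i).$$
With $M=\mathbf G+\lambda I$, this reads $e=Y_{\mathcal I}-M_{\mathcal{II}'}M_{\mathcal I'\mathcal I'}^{-1}Y_{\mathcal I'}$. Block inversion gives
$$P_{\mathcal{II}}\,e=r_{\mathcal I},\qquad\lambda(P_{\mathcal{II}})^{-1}=M_{\mathcal{II}}-M_{\mathcal{II}'}M_{\mathcal I'\mathcal I'}^{-1}M_{\mathcal I'\mathcal I}\preceq(m\kappa^4+\lambda)I.$$
Thus $P_{\mathcal{II}}\succeq\theta^{-1}I$. Extend $e$ by zero outside $\mathcal I$. The Cauchy–Schwarz inequality for $P$ yields
$$\langle e,Pe\rangle=\langle e,PY\rangle\le\langle e,Pe\rangle^{1/2}J^{1/2},$$
and therefore
$$\sum_{i\in\mathcal I}|e_i|^2\le\theta J. \tag{4.13}$$

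*Ordering the points.* Let $\mathcal U$ be a nonempty subset of $\mathcal I$. Then $P_{\mathcal{UU}}\succeq\theta^{-1}I$, and
$$(P_{\mathcal{UU}}e_{\mathcal U})_i=r_i+\sum_{i'\in\mathcal I\setminus\mathcal U}H_{ii'}e_{i'},\qquad i\in\mathcal U.$$
It follows that
$$\sum_{i\in\mathcal U}|e_i|^2\le\theta^2\sum_{i\in\mathcal U}\Big|r_i+\sum_{i'\in\mathcal I\setminus\mathcal U}H_{ii'}e_{i'}\Big|^2.$$
The corresponding termwise inequality must hold for at least one $i\in\mathcal U$. For that index, (4.13) gives
$$|e_i|^2\le2\theta^2\Big(|r_i|^2+\theta J\sum_{i'\in\mathcal I\setminus\mathcal U}H_{ii'}^2\Big). \tag{4.14}$$
Start with $\mathcal U=\mathcal I$, remove such an index, and repeat until no index is left.

Now multiply the $m$ inequalities (4.14) and expand. In each term, every index either contributes $|r_i|^2$, and is called a root, or selects one previously removed index as its parent. No cycle can occur, and different terms give different rooted forests on $\mathcal I$. Hence
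$$\prod_{i\in\mathcal I}|e_i^{\mathcal I}|^2\le(2\theta^2)^m\sum_\pi\ \prod_{i\text{ root}}|r_i|^2\prod_{i\text{ not a root}}\theta JH_{i,\pi(i)}^2, \tag{4.15}$$
where the sum runs over all rooted forests on $\mathcal I$ and $\pi(i)$ is the parent of $i$.

*Summing over the points left out.* Sum (4.15) over all ordered tuples $(i_1,\dots,i_m)$ of distinct indices, with $\mathcal I=\{i_1,\dots,i_m\}$. Regard each forest as a forest on the positions $1,\dots,m$.

Fix such a forest with $d$ edges. Drop the requirement that the indices be distinct, and sum over them one at a time, beginning at the leaves. By (4.12), the forest contributes at most $J^{m-d}(\theta J\kappa^4/\lambda)^d$. There are at most $\binom mdm^d$ rooted forests with $d$ edges. Consequently,
$$\sum_{(i_1,\dots,i_m)}\prod_{i\in\mathcal I}|e_i^{\mathcal I}|^2\le(2\theta^2J)^m\Big(1+\frac{\theta m\kappa^4}\lambda\Big)^m\le(2\theta^4J)^m.$$

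Finally, take expectations. The $m$ points left out are independent of each other and of the remaining $n$ points. So every term on the left has expectation $\mathbf E\|V_{\mathbf x}y-y\|_2^{2m}$. There are $N(N-1)\cdots(n+1)\ge n^m$ terms, and the lemma follows. $\square$

We also use two known inequalities.

**Lemma 4.5.** *Let $0<\delta<1$.*

*(a) If $\xi$ takes values in a separable Hilbert space and $\|\xi-\mathbf E\xi\|\le M$, then with confidence at least $1-\delta$,*
$$\Big\|\frac1n\sum_{i=1}^n\xi(x_i)-\mathbf E\xi\Big\|^2\le\frac{2M^2\log(2/\delta)}n.$$

*(b) If $n>3$, then with confidence at least $1-\delta$,*
$$\|h\|_2^2\le2\|h\|_{\mathbf x}^2+\frac{9\kappa^2\log(n/\delta)}n\|h\|_K^2\qquad\text{for all }h\in\mathcal H_K.$$

Part (a) follows from [7, Theorem 3.5]. For part (b), put $\tau=9\kappa^2n^{-1}\log(n/\delta)$. Lemma 3.6 of [9], applied to $K_x/\kappa$, gives $S_K+\tau I\preceq2(S_{\mathbf x}+\tau I)$ on $\mathcal H_K$ with confidence $1-\delta$, provided $\tau\le\|S_K\|$. If $\tau>\|S_K\|$, the inequality is trivial.

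### 4.4. Proof of Theorem 4.1

Put $\delta'=\delta/(k^2+2)$ and $m=\lceil\log(2/\delta')\rceil$, so that $m\le Ct$. We shall intersect $k^2+2$ events, each of probability at least $1-\delta'$. If $c$ is small, (3.2) gives
$$t/n\le\bar\gamma\le C\bar{\mathcal D}.$$
In particular, we may assume that $\gamma\le1$, $n>3$ and $m\le n$.

*The first bound.* Let $F$ attain $\mathcal D(\bar\gamma)$, and put $\zeta=|F-f^*|^2$. Then $\mathbf E\zeta\le\bar{\mathcal D}$. By (2.1), (3.1) and (3.2), we have $\zeta\le B:=C\bar{\mathcal D}/\bar\gamma$. Note that $Bm\le Cn\bar{\mathcal D}$.

The inequality $e^u\le1+2u$ on $[0,1]$ gives $\mathbf Ee^{\zeta/B}\le e^{2\bar{\mathcal D}/B}$. Thus, for $N$ independent points $z_i$ with law $\rho$,
$$\operatorname{Prob}\Big\{\sum_{i=1}^N\zeta(z_i)>2N\bar{\mathcal D}+Bu\Big\}\le e^{-u},\qquad u>0. \tag{4.16}$$
Apply this with $N=n$ and $u=m$, and apply both parts of Lemma 4.5 with $\delta'$. On the resulting three events,
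$$\|F-f^*\|_{\mathbf x}^2+\gamma\|F\|_K^2\le C\bar{\mathcal D},\qquad\eta^2\le C\bar{\mathcal D}, \tag{4.17}$$
$$\|h\|_2^2\le C\Lambda\big(\|h\|_{\mathbf x}^2+\gamma\|h\|_K^2\big),\qquad h\in\mathcal H_K. \tag{4.18}$$
For small $c$, Propositions 4.2 and 4.3 apply. Let $f=\beta f_{\mathbf x,\gamma}$ be as there. Using (4.18) for the components of $f-F$, together with (4.2) and (4.17), we obtain
$$\|f-f^*\|_2^2\le2\|f-F\|_2^2+2\bar{\mathcal D}\le C\Lambda\bar{\mathcal D}.$$

*The second bound.* By (4.9),
$$f_j-f_j^*=(Q_jf_j^*-f_j^*)+Q_j\Big(\frac{g_j}{w_j}+\sum_i\frac{h_{ji}f_i^*}{w_j}\Big)+Q_j\Big(\sum_i\frac{h_{ji}(f_i-f_i^*)}{w_j}\Big). \tag{4.19}$$
We estimate the three terms in turn. In Lemma 4.4 we now have $\theta\le C\Theta$ and $N\le2n$.

For the first term, (4.11) gives
$$J_{\mathbf z}(\sqrt{w_j}f_j^*)\le\kappa^2\sum_{i=1}^N\zeta(z_i)+n\bar{\mathcal D}.$$
By (4.16), the sum is stochastically dominated by $2N\bar{\mathcal D}$ plus $B$ times a standard exponential variable. The $m$th moment of that variable is $m!\le m^m$. Hence
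$$\big(\mathbf EJ_{\mathbf z}(\sqrt{w_j}f_j^*)^m\big)^{1/m}\le Cn\bar{\mathcal D}.$$
Lemma 4.4, (4.11) and Markov's inequality show that, with confidence at least $1-e^{-m}\ge1-\delta'$,
$$\|Q_jf_j^*-f_j^*\|_2^2\le C\Theta^4\bar{\mathcal D}.$$
This uses $k-1$ events.

For the second term, let $\psi$ be one of the $k$ bounded deterministic functions $1/w_j,\ f_2^*/w_j,\dots,f_k^*/w_j$. Apply Lemma 4.4 with $\mathcal Y=\mathcal H_K$ and
$$y(x)=\sqrt{w_j(x)}\,\psi(x)K_x.$$
Here $J_{\mathbf z}(y)\le\sum_i|y(z_i)|^2\le Cn$. So $\|V_{\mathbf x}y\|_2^2\le C\Theta^4$ with confidence at least $1-\delta'$. By (4.11) and the reproducing property,
$$\sqrt{w_j(x)}\,Q_j(\psi h)(x)=\langle V_{\mathbf x}y(x),h\rangle_K.$$
On this event, therefore,
$$\|Q_j(\psi h)\|_2^2\le C\Theta^4\|h\|_K^2\qquad\text{simultaneously for all }h\in\mathcal H_K.$$
We may thus insert the data-dependent functions $g_j$ and $h_{ji}$. The second term of (4.19) has squared norm at most $C\Theta^4\bar{\mathcal D}$. This uses $k(k-1)$ events.

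In the third term, the argument of $Q_j$ has $\|\cdot\|_{\mathbf x}$-norm $O(\eta^2)$, by (2.1) and (4.2). By (4.8), (4.17) and (4.18), its image has squared $\mathcal L^2_\rho$ norm at most $C\Lambda\bar{\mathcal D}^2$.

Adding the three estimates and summing over $j$ proves the second bound. The number of events used is $3+(k-1)+k(k-1)=k^2+2$. $\square$

## 5. Proofs of Theorems 3.3–3.5

**Proof of Theorem 3.3.** By (3.3), $\bar{\mathcal D}\le A\bar\gamma^\alpha$. If $\bar\gamma$ is small, Theorem 4.1 applies and $\bar{\mathcal D}\le1$. Since $\bar\gamma=\Theta\gamma$ and $\bar\gamma\ge1/(2n)$,
$$\Lambda\bar{\mathcal D}\le\Theta+A\Theta\,\frac{\log n}n\,\bar\gamma^{\alpha-1}\le\Theta\big(1+2An^{-\alpha}\log n\big)\le\Theta\,(1+2A/\alpha).$$
The second bound of Theorem 4.1 is therefore at most $C\Theta^4\bar\gamma^\alpha$. $\square$

**Proof of Theorem 3.4.** The inequality is the first bound of Theorem 4.1. If the components of $f^*$ lie in the closure of $\mathcal H_K$, then $\mathcal D(\gamma)\to0$ as $\gamma\to0$, and consistency follows. Otherwise $f^*$ has positive distance from $\mathcal H_K^{k-1}$, which contains every $\beta f_{\mathbf x,\gamma}$. $\square$

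For the truncated error we replace (4.18) by an inequality containing $\|h\|_K^s$ in place of $\|h\|_K^2$.

**Lemma 5.1.** *Assume (i) with $0<s<2$, and fix $u\in C(X)$. There is $C_1$, depending only on $s$ and $C_0$, such that for each $t\ge1$, with confidence at least $1-e^{-t}$,*
$$\int\min\{1,(h-u)^2\}\,d\rho\le44\|h-u\|_{\mathbf x}^2+C_1\frac{\|h\|_K^s+t}n\qquad\text{for all }h\in\mathcal H_K. \tag{5.1}$$

**Proof.** Let $\rho_n$ be the empirical measure. For a fixed Borel set $E$ we have $\mathbf Ee^{-n\rho_n(E)}\le e^{-n\rho(E)/2}$. Hence, with confidence at least $1-e^{-v}$,
$$\rho(E)\le2\rho_n(E)+2v/n. \tag{5.2}$$
For integers $i,j\ge0$, choose a $2^{-j-3}$-net $\mathcal C_{ij}$ of $B_{2^i}$ in $C(X)$ with $\log|\mathcal C_{ij}|\le C_02^{(i+j+3)s}$. For each $g\in\mathcal C_{ij}$ apply (5.2) to
$$E=\{|g-u|>3\cdot2^{-j-3}\},\qquad v=\log|\mathcal C_{ij}|+i+j+1+t.$$
The total failure probability is at most $e^{-t}\sum_{i,j}e^{-i-j-1}<e^{-t}$.

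If $\|h-g\|_\infty\le2^{-j-3}$, then
$$\{|h-u|>2^{-j-1}\}\subset E\subset\{|h-u|>2^{-j-2}\}.$$
So for all $i,j$ and all $h\in B_{2^i}$,
$$\rho\{|h-u|>2^{-j-1}\}\le2\rho_n\{|h-u|>2^{-j-2}\}+C'\,\frac{2^{(i+j)s}+t}n,$$
where $C'$ depends only on $s$ and $C_0$. Multiply by $4^{-j}$ and sum over $j$, using
$$\min\{1,z^2\}\le\sum_{j\ge0}4^{-j}\mathbf 1\{|z|>2^{-j-1}\},\qquad\sum_{j\ge0}4^{-j}\mathbf 1\{|z|>2^{-j-2}\}\le22z^2.$$
The series $\sum_j2^{(s-2)j}$ converges because $s<2$. Taking the least $i\ge0$ with $\|h\|_K\le2^i$ gives (5.1). $\square$

**Proof of Theorem 3.5.** Let $t_{\mathbf x}$ be the least $t\ge1$ for which (5.1) holds with each of $u=f_2^*,\dots,f_k^*$. By Lemma 5.1, $\operatorname{Prob}\{t_{\mathbf x}>t\}\le ke^{-t}$ for $t\ge1$, so $\mathbf Et_{\mathbf x}\le C$.

If $\eta\le c_1$, apply (5.1) to the components of the function $f$ in Proposition 4.2. This gives
$$\mathcal R(f_{\mathbf x,\gamma})\le C\Big(\eta^2+\frac{(\eta^2/\gamma)^{s/2}+t_{\mathbf x}}n\Big).$$
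If $\eta>c_1$, the same inequality holds because $\mathcal R\le1\le\eta^2/c_1^2$.

Our choice of $\gamma$ satisfies $\gamma^\alpha=n^{-\alpha_s}\ge1/n$. Hence (4.1) yields $\mathbf E\eta^2\le\mathcal D(\gamma)+C/n\le C\gamma^\alpha$. By Jensen's inequality,
$$\mathbf E\,\mathcal R(f_{\mathbf x,\gamma})\le C\big(\gamma^\alpha+n^{-1}\gamma^{-s(1-\alpha)/2}\big).$$
Both terms in parentheses equal $n^{-\alpha_s}$. $\square$

## 6. Proof of Theorem 3.6

We construct problems in which $f^*$ takes only two values, but a kernel expansion that fits $f^*$ at the likely points must be wrong at rare points missing from the sample.

### 6.1. The construction

Let $0<\tau\le1$ and $R=\tau^{-(1-\alpha)/2}\ge1$. We use the following parameters, with $t=\log(2/\delta)$.

| | $\tau$ | $m$ | $r$ | $q$ |
|---|---|---|---|---|
| Case (a) | $t/n$ | $1$ | $1$ | $\tau/4$ |
| Case (b) | $n^{-\alpha_s/\alpha}$ | $\lfloor R^s\rfloor$ | $R$ | $1/(4n)$ |

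In case (b) we have $R^s=n\tau^\alpha$. So in both cases $\sqrt m\le r\le R$ and $mq\le\tau^\alpha/4$.

Let $Y=\{a_1,a_2,a_3\}\cup Z$, where $Z=\{z_1,\dots,z_m\}$, and put $W=\{a_3\}\cup Z$. Define a probability measure $\nu$ on $Y$ by
$$\nu(a_3)=\tau^\alpha/4,\qquad\nu(z_i)=q,\qquad\nu(a_1)=\nu(a_2)=\frac{1-\nu(W)}2\ge\frac14.$$
Introduce the functions
$$\varphi_1=1+\mathbf 1_{a_2},\qquad\varphi_2=\mathbf 1_{a_2}+2\cdot\mathbf 1_W,\qquad\varphi_3=\frac1R\mathbf 1_{a_3}-\frac1{2r}\mathbf 1_Z,\qquad\psi_i=\frac{\sqrt m}r\mathbf 1_{z_i},$$
and the kernel
$$K_1(y,y')=\sum_{i=1}^3\varphi_i(y)\varphi_i(y')+\sum_{i=1}^m\psi_i(y)\psi_i(y').$$
Then $1/2\le K_1\le7$. The same bounds hold for $p_1=\int K_1(\cdot,y')\,d\nu(y')$ and for $\bar p=\int p_1\,d\nu$.

Take $X=\{-1,1\}\times Y$, identified with a finite subset of $\mathbb R$. Let $\rho$ be the product of the uniform measure and $\nu$, and define
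$$K\big((\sigma,y),(\sigma',y')\big)=32\,p_1(y)p_1(y')+\sigma\sigma'K_1(y,y').$$

**Proposition 6.1.** *This triple belongs to $\mathcal P(\alpha,s)$. Its limit function is $f^*(\sigma,y)=\omega\sigma$, where $1/40\le\omega\le8^{-1/2}$.*

**Proof.** The kernel $K$ is positive semi-definite, $1\le K\le1575$, and $p=32\bar p\,p_1$.

*The spectrum.* The operator $T_K$ is similar to $u\mapsto S_Ku/p$, which preserves parity in $\sigma$. On even functions it has rank one, with eigenvalue $1$. On odd functions $\sigma u(y)$ it acts as $(32\bar p)^{-1}$ times the Markov operator with transition density $K_1(y,y')/p_1(y)$ with respect to $\nu$.

This density is at least $1/14$, so the Markov operator contracts $\max u-\min u$ by the factor $13/14$. Its nonconstant eigenfunctions therefore have eigenvalues at most $13/14$. It follows that
$$\mu_2=\frac1{32\bar p}\in\Big[\frac1{224},\frac1{16}\Big],\qquad\mu_2-\mu_3\ge\frac{\mu_2}{14}\ge\frac1{3136},$$
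and that $f^*=\omega\sigma$ with $\omega=(32\bar p^2)^{-1/2}$.

The Rayleigh quotients of $S_K$ at the even function $1$ and the odd function $\sigma$ are $32\bar p^2$ and $\bar p$. Since $S_K$ preserves parity, $\lambda_2\ge1/2$.

*Condition (ii).* The ball $B_1$ consists of the linear combinations of the features
$$\sqrt{32}\,p_1,\quad\sigma\varphi_1,\quad\sigma\varphi_2,\quad\sigma\varphi_3,\quad\sigma\psi_1,\dots,\sigma\psi_m$$
whose coefficient vectors have Euclidean norm at most one. Thus $\|\sigma\mathbf 1_Z\|_K\le r$. From $\mathbf 1_{a_3}=R\varphi_3+\frac R{2r}\mathbf 1_Z$ we then get $\|\sigma\mathbf 1_W\|_K\le3R$. Also $\|\sigma\mathbf 1_W\|_2\le\tau^{\alpha/2}$.

Hölder's inequality in an eigenbasis of $S_K$ gives $\|S_K^{-\alpha/2}h\|_2\le\|h\|_2^{1-\alpha}\|h\|_K^\alpha$ for $h\in\mathcal H_K$. Since $1=\varphi_1-\varphi_2+2\cdot\mathbf 1_W$ and $|\varphi_1-\varphi_2|=1$, we obtain
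$$\|S_K^{-\alpha/2}f^*\|_2\le\omega\Big(\sqrt2+2\tau^{\alpha(1-\alpha)/2}(3R)^\alpha\Big)\le\omega(\sqrt2+6)\le3.$$

*Condition (i).* We have $B_1\subset B'+B''$, where $B'$ is generated by the first four features and $B''$ by the remaining ones. Below, $C_s$ denotes a constant depending only on $s$.

The set $B'$ lies in a ball of radius $40$ in a subspace of $C(X)$ of dimension at most four. So $\log\mathcal N(B',\epsilon)$ is at most $4\log(1+80/\epsilon)$, and vanishes for $\epsilon\ge40$. It is therefore at most $C_s\epsilon^{-s}$. In case (a), $B''$ is a segment of radius one, and the same reasoning applies to it.

In case (b), $B''$ is isometric to the Euclidean ball of radius $\sqrt m/R$ in $\mathbb R^m$, equipped with the maximum norm. Round each coordinate towards zero to a multiple of $\epsilon$, and put $v=R\epsilon$. For any $u>0$,
$$\mathcal N(B'',\epsilon)\le\#\{z\in\mathbb Z^m:|z|^2\le m/v^2\}\le e^{um/v^2}\Big(\sum_{i\in\mathbb Z}e^{-ui^2}\Big)^m\le e^{um/v^2}\Big(1+\frac2{e^u-1}\Big)^m.$$
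Choose $u=v^{2-s}$. Because $0<s<2$, the function $v^s\log\big(1+2/(e^{v^{2-s}}-1)\big)$ is bounded on $(0,\infty)$. Since $m\le R^s$,
$$\log\mathcal N(B'',\epsilon)\le C_smv^{-s}\le C_s\epsilon^{-s}.$$
Combining $\epsilon/2$-nets of $B'$ and $B''$ proves (i). $\square$

### 6.2. The error of a kernel expansion

Call $z_i$ *unseen* if neither $(1,z_i)$ nor $(-1,z_i)$ occurs in $\mathbf x$.

**Lemma 6.2.** *Every $f\in\mathcal H_{K,\mathbf x}$ has at least one of the following properties.*

1. *$|f-f^*|>\omega/10$ at some point of mass at least $1/8$.*
2. *$ff^*<0$ at one of the points $(\pm1,a_3)$.*
3. *For every unseen $z_i$ there is a sign $\sigma$ with $\sigma f(\sigma,z_i)\le-\omega R/(4r)$.*

**Proof.** Put $u(y)=(f(1,y)-f(-1,y))/(2\omega)$, so that $\omega u(y)$ is the average of $\sigma f(\sigma,y)$ over the two signs. Property 1 holds if $|u(a_i)-1|>1/10$ for $i=1$ or $i=2$. Property 2 holds if $u(a_3)<0$. Suppose that neither of these occurs.

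The function $u$ is a linear combination of $\varphi_1,\varphi_2,\varphi_3$ and of those $\psi_i$ for which $z_i$ is seen. Let $b_1,b_2,b_3$ be its first three coefficients, and put
$$v=b_1+2b_2=2u(a_2)-3u(a_1)\le-\tfrac12.$$
Then $u(a_3)=v+b_3/R\ge0$, so $b_3\ge R/2$. At every unseen point,
$$u(z_i)=v-\frac{b_3}{2r}\le-\frac R{4r},$$
which gives property 3. $\square$

**Proof of Theorem 3.6.** (a) The kernel has five features. The point $z_1$ is unseen with probability
$$(1-\tau/4)^n\ge e^{-n\tau/3}=(\delta/2)^{1/3}>\delta.$$
On this event, the three alternatives of Lemma 6.2 bound $\|f-f^*\|_2^2$ from below by
$$\frac{\omega^2}{800},\qquad\frac{\omega^2\tau^\alpha}8,\qquad\frac\tau8\cdot\frac{\omega^2R^2}{16}=\frac{\omega^2\tau^\alpha}{128},$$
respectively. Since $\omega\ge1/40$ and $\tau=t/n\le1$, the claim follows.

(b) The expected number of seen points of $Z$ is at most $mnq=m/4$. So with probability at least $1/2$, at least $m/2$ of them are unseen. We work on this event.

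Note that $m\ge R^s/2=n\tau^\alpha/2$. Property 2 or 3 therefore implies
$$\rho\{ff^*<0\}\ge\min\Big\{\frac{\tau^\alpha}8,\ \frac m{16n}\Big\}\ge\frac{n^{-\alpha_s}}{32}. \tag{6.1}$$
On this set $|f-f^*|\ge\omega$. Property 1 implies $\int\min\{1,(f-f^*)^2\}\,d\rho\ge\omega^2/800$. Since $\mathcal H_{K,\mathbf x}$ is closed under change of sign, all its elements satisfy $\mathcal R(f)\ge\omega^2n^{-\alpha_s}/800$.

Finally, suppose that $\mathcal R(f)<\omega^2/800$, and choose the sign of $f$ that attains $\mathcal R(f)$. Property 1 is then excluded, so (6.1) holds. Moreover, $\rho\{ff^*\le0\}\le\mathcal R(f)/\omega^2<1/2$, so $-f$ misclusters more than half of the mass. Hence $\mathcal M(f)\ge n^{-\alpha_s}/32$. $\square$

We have determined the worst-case rates of regularized spectral clustering for a fixed kernel. The rate is $n^{-\alpha}$ for the squared $\mathcal L^2$ error at every capacity exponent, and $n^{-\alpha_s}$ for the truncated error when $s<2$. We do not claim that the power four in Theorem 3.3, which matters only when $\gamma<\log(2/\delta)/n$, is optimal. Kernels whose bandwidth shrinks with $n$ are not covered, since our constants depend on $l$ and on the spectral gap.

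## References

[1] M. Belkin, P. Niyogi, V. Sindhwani, Manifold regularization: A geometric framework for learning from labeled and unlabeled examples, Journal of Machine Learning Research 7 (2006) 2399–2434.

[2] Y. Cao, D.-R. Chen, Consistency of regularized spectral clustering, Applied and Computational Harmonic Analysis 30 (2011) 319–336.

[3] Y. Cao, D.-R. Chen, On the regularized Laplacian eigenmaps, Journal of Statistical Planning and Inference 142 (2012).

[4] F. Cucker, D.-X. Zhou, Learning Theory: An Approximation Theory Viewpoint, Cambridge Univ. Press, 2007.

[5] S.-G. Lv, Y.-L. Feng, Consistency of coefficient-based spectral clustering with $\ell^1$-regularizer, Mathematical and Computer Modelling 57 (2013).

[6] J. Mourtada, L. Rosasco, An elementary analysis of ridge regression with random design, arXiv:2203.08564, 2022.

[7] I. Pinelis, Optimum bounds for the distributions of martingales in Banach spaces, The Annals of Probability 22 (1994) 1679–1706.

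[8] L. Rosasco, M. Belkin, E. De Vito, On learning with integral operators, Journal of Machine Learning Research 11 (2010) 905–934.

[9] A. Rudi, G.D. Canas, L. Rosasco, On the sample complexity of subspace learning, in: Advances in Neural Information Processing Systems, vol. 26, 2013; extended version, arXiv:1408.5032.

[10] V. Vapnik, Statistical Learning Theory, Wiley, 1998.

[11] U. von Luxburg, M. Belkin, O. Bousquet, Consistency of spectral clustering, Annals of Statistics 36 (2008) 555–586.

[12] V.Q. Vu, J. Lei, Minimax sparse principal subspace estimation in high dimensions, Annals of Statistics 41 (2013) 2905–2947.

[13] T. Zhang, Leave-one-out bounds for kernel methods, Neural Computation 15 (2003) 1397–1437.

[14] R. Zhao, S. Xue, Y. Sun, On uniform consistency of spectral embeddings, arXiv:2304.12551, 2023.
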